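# Kernel Mutual Regression Distance Is a Wasserstein Distance Across a Manifold and an MMD Along It

Claude

*Autonomous unpublished manuscript*

## Abstract

The Wasserstein distance responds linearly when mass leaves a $d$-dimensional data manifold, but its sampling error is at least of order $n^{-1/d}$. The maximum mean discrepancy (MMD) has sampling error $n^{-1/2}$, but it sees the manifold poorly. Qiao and Fan introduced the kernel mutual regression distance (KMRD) in the expectation that regression would make use of the smoothness of the manifold. We prove that it does, and that it combines both advantages. For Matérn-type kernels, the KMRD between a regular distribution on a smooth manifold and an arbitrary distribution on the unit ball is equivalent to a sum of two terms. One is the 2-Wasserstein cost of moving the second distribution onto the manifold, and the other is an MMD along the manifold. The constants do not depend on the ambient dimension, and the smoothness threshold is sharp. For every continuous kernel and every distribution, we also bound the sampling error of KMRD in terms of Kolmogorov widths. The bound is worst-case optimal up to a logarithm and gives the rate $n^{-1/2}$ in the setting above. Finally, we show that no MMD responds linearly on all smooth manifolds when $d\ge3$. The results on KMRD also hold for the kernel Bures distance, which has a closed form.

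## 1 Introduction

Data in generative modeling, clustering and domain adaptation are often modeled by a distribution $\mu$ on a $d$-dimensional manifold $M\subset\mathbb R^D$ with $d\ll D$. A distance used to compare another distribution $\nu$ with $\mu$ should have two properties. It should be of order at least $\varepsilon$ when $\nu$ lies at distance $\varepsilon$ from $M$. It should also be estimable from a moderate number of samples.

The Wasserstein distance has the first property, but the empirical measure approaches $\mu$ no faster than $n^{-1/d}$, however smooth $M$ is (Weed and Bach, 2019). MMD (Gretton et al., 2012) and the Sinkhorn divergence at fixed regularization (Genevay et al., 2019) can be estimated at the rate $n^{-1/2}$. They obtain this rate by smoothing, which also hides small departures from $M$.

Qiao and Fan (2025) proposed to regress each of two samples on the other, with coefficient matrices of spectral norm at most one, and to use the residual as a distance. Their motivation was that regression can exploit the smoothness of a manifold. They proved that the result is a pseudometric and is stable under perturbations, and they supported the claim about manifolds by experiments.

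This paper proves that claim by determining what KMRD measures near a manifold. Let $\pi$ be a nearest-point map onto $M$. For a Matérn kernel of smoothness $s>\max\{1,d/2\}$, we show that
$$
\mathrm{KMRD}(\mu,\nu)\;\asymp\;\Big(\int \mathrm{dist}(x,M)^2\,d\nu(x)\Big)^{1/2}+\mathrm{MMD}_{k'}(\mu,\pi_\#\nu),
$$
where $k'$ is a Matérn kernel of smoothness $s-d/2$. The left side is computed without knowledge of $M$ or its tangent spaces. The contributions are the following.

- We prove this equivalence for every $\nu$ on the unit ball, with constants independent of $D$ (Theorem 4.1).
- We show that more than $s+d/2$ derivatives of $M$ suffice, and that $s+d/2$ Sobolev derivatives are necessary (Theorem 4.2).
- We determine the worst-case sampling error for every continuous kernel up to a logarithm, with no assumption on the distribution (Theorem 4.3).
- We show that for $d\ge4$, every MMD is $O(\varepsilon^2)$ on some pair of distributions for which KMRD is of order $\varepsilon$ (Theorem 4.5).

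**Notations.** $\mathbb B(x,r)$ is a Euclidean ball and $\mathbb B_r=\mathbb B(0,r)$. All distributions are supported in the closed unit ball $\mathbb B$ of $\mathbb R^D$, and $\mu_n$ is the empirical measure of $n$ independent draws from $\mu$. We write $\langle\xi\rangle=1+|\xi|$ and $\|F\|_{H^t}^2=\int\langle\xi\rangle^{2t}|\hat F|^2$. Unless stated otherwise, $c,C>0$ depend only on the parameters $d,\beta,L$ and the mixing densities of Section 3.2. In particular, they do not depend on $D$ or $n$.

## 2 Preliminaries and Related Work

**Wasserstein distance.** For a compact set $M$ with a measurable nearest-point map $\pi$, put
$$
\Delta_M(\nu)=\Big(\int\mathrm{dist}(x,M)^2\,d\nu\Big)^{1/2}=W_2(\nu,\pi_\#\nu).
$$
Then $W_2(\mu,\nu)\ge\Delta_M(\nu)$ for every $\mu$ on $M$. Between densities bounded above and below on a common domain, $W_2$ is comparable to a negative Sobolev norm (Peyre, 2018).

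**Maximum mean discrepancy.** Let $k$ be a continuous positive definite kernel on $\mathbb R^D$, with reproducing kernel Hilbert space $\mathcal H$ and feature map $\phi$. For a finite signed measure $\omega$, let $\|\omega\|_k^2=\iint k\,d\omega\,d\omega$. Then $\mathrm{MMD}_k(\mu,\nu)=\|\mu-\nu\|_k$. Cheng and Xie (2021) and Wang et al. (2022) study kernel and neural tests for manifold data. Tang and Yang (2022) study Hölder integral probability metrics on unknown manifolds. Vayer and Gribonval (2023) study when an MMD controls a power of a Wasserstein distance.

**Kernel Bures distance.** For positive trace-class operators, let
$$
B(\Sigma,\Sigma')=\inf_{U\text{ unitary}}\|\Sigma^{1/2}-\Sigma'^{1/2}U\|_{HS}.
$$
This is the 2-Wasserstein distance between the centered Gaussian measures with these covariances (Masarotto et al., 2019). Hence it is a metric, and
$$
B(AA^*,A'A'^*)\le\|A-A'\|_{HS}. \tag{1}
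$$
With $\Sigma_\mu=\int\phi\otimes\phi\,d\mu$, the kernel Bures distance is $\mathrm{KB}(\mu,\nu)=B(\Sigma_\mu,\Sigma_\nu)$ (Zhang et al., 2020). For two samples of size $n$, its square is $(\operatorname{Tr}K_{XX}+\operatorname{Tr}K_{YY}-2\|K_{XY}\|_*)/n$, where the $K$'s are Gram matrices and $\|\cdot\|_*$ is the nuclear norm.

Minh (2022) gives dimension-free sampling bounds for entropic versions of $B$, and dimension-dependent bounds for $B$ itself. Bach (2023) obtains fast rates for kernel entropies under a uniform integrability condition on leverage scores. Theorem 4.3 needs no such condition.

**Sources of the methods.** De Vito et al. (2014) characterize a support through the residual of $\phi(x)$. The first-order response of the Bures distance to the splitting of a point mass underlies quantum superresolution (Tsang et al., 2016). The comparisons in Lemma 3.2(d,e) are of a kind familiar in quantum information (Fuchs and Caves, 1995).

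For fixed $M$ and $D$, Fuselier and Wright (2012) identify the restriction of a Matérn space to $M$. To remove the dependence on $D$, we combine the turning bands representation (Matheron, 1973) with random projections of manifolds (Baraniuk and Wakin, 2009). The proof of Theorem 4.3 adapts the elliptical potential argument for linear bandits (Abbasi-Yadkori et al., 2011).

## 3 Kernel MRD between Distributions

### 3.1 Definition and basic properties

Define $A_\mu:L^2(\mu)\to\mathcal H$ by $A_\mu g=\int g\,\phi\,d\mu$. Then $A_\mu^*f=f$ in $L^2(\mu)$, and $A_\mu A_\mu^*=\Sigma_\mu$.

**Definition 3.1 (KMRD).** With $S$ ranging over operators from $L^2(\nu)$ to $L^2(\mu)$, let
$$
R(\nu|\mu)=\inf_{\|S\|\le1}\|A_\nu-A_\mu S\|_{HS},\qquad
\mathrm{KMRD}(\mu,\nu)=\sqrt{\tfrac12R(\nu|\mu)^2+\tfrac12R(\mu|\nu)^2}.
$$

For two samples of size $n$, this is the kernel MRD of Qiao and Fan divided by $\sqrt n$. We write $P_M(x)$ for the distance from $\phi(x)$ to the closed span of $\phi(M)$.

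**Lemma 3.2 (Basic inequalities).**

(a) KMRD satisfies the triangle inequality, and $\mathrm{KMRD}\le\mathrm{KB}$.

(b) $\mathrm{KB}(\nu,\pi_\#\nu)^2\le\int\|\phi(x)-\phi(\pi x)\|^2d\nu$.

(c) If $\mu$ is supported in $M$, then $R(\nu|\mu)^2\ge\int P_M^2\,d\nu$.

(d) If $f_i\in\mathcal H$ satisfy $\|\sum c_if_i\|^2\le\Lambda\sum c_i^2$ for all finite sequences $(c_i)$, then
$$
\sum_i\big(\|f_i\|_{L^2(\nu)}-\|f_i\|_{L^2(\mu)}\big)^2\le2\Lambda\,\mathrm{KMRD}(\mu,\nu)^2 .
$$

(e) For positive trace-class operators,
$$
B(\Sigma,\Sigma')^2\le\int_0^\infty\big\|(\Sigma+\lambda)^{-1/2}(\Sigma'-\Sigma)(\Sigma+\lambda)^{-1/2}\big\|_{HS}^2\,d\lambda .
$$

### 3.2 Kernels and manifolds

**Definition 3.3 (Kernel of order $s$).** A kernel has order $s>0$ if
$$
k(x,y)=\int_0^\infty e^{-r^2|x-y|^2/2}\,p(r)\,dr,
$$
where $p$ is a probability density and $r^{2s+1}p(r)$ is bounded above and away from zero on $[1,\infty)$.

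**Example 3.4.** The Matérn kernel of smoothness $s$ has $p(r)\propto r^{-2s-1}e^{-1/(2r^2)}$. It therefore has order $s$, with the same $p$ in every dimension.

**Definition 3.5 (Smooth manifolds).** Let $\beta\ge2$ be an integer and $L\ge1$. The class $\mathcal M(d,\beta,L)$ consists of the compact $d$-dimensional submanifolds $M\subset\mathbb B$ without boundary, of volume at most $L$, with the following property. For each $y\in M$ with tangent space $T_y$, the set $M$ coincides in $\mathbb B(y,1/L)$ with the image of
$$
\Psi_y(u)=y+u+g_y(u).
$$
Here $g_y:T_y\to T_y^\perp$ is $C^\beta$, $g_y(0)=0$, $Dg_y(0)=0$, and the derivatives of orders $1,\dots,\beta$ have operator norm at most $L$. A distribution on $M$ is *regular* if its density with respect to volume lies in $[1/L,L]$.

## 4 Theoretical Analysis

We first describe KMRD around a distribution on a manifold. The distribution $\nu$ need not have a density, be low-dimensional, or be close to $\mu$.

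**Theorem 4.1 (Geometry of KMRD).** Let $k$ have order $s$, let $\beta>\max\{s,1\}+d/2$, and let $M\in\mathcal M(d,\beta,L)$.

(a) For every $\mu$ on $M$ and every $\nu$, we have $\mathrm{KMRD}(\mu,\nu)\ge c\,\Delta_M(\nu)$.

(b) Suppose also that $s>\max\{1,d/2\}$ and that $\mu$ is regular. Let $k'$ have order $s-d/2$, and put
$$
\mathcal D(\nu)=\Delta_M(\nu)+\mathrm{MMD}_{k'}(\mu,\pi_\#\nu).
$$
Then, for every $\nu$,
$$
c\,\mathcal D(\nu)\le\mathrm{KMRD}(\mu,\nu)\le\mathrm{KB}(\mu,\nu)\le C\,\mathcal D(\nu).
$$

The next result shows that the linear response comes from the smoothness of $M$.

**Theorem 4.2 (Smoothness is necessary).** Let $M$ be a compact $d$-dimensional $C^1$ submanifold without boundary in the interior of $\mathbb B$, and let $\mu$ have support $M$. Suppose that $\mathrm{KB}(\mu,\nu)\ge c_0\Delta_M(\nu)$ for some $c_0>0$ and all $\nu$. If $k$ has order $s>1$, then $M$ is locally the graph of a function in $H^{s+d/2}$. If $k$ is a single Gaussian kernel, then $M$ is real analytic.

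There are $C^\beta$ functions that belong locally to no $H^t$ with $t>\beta$. So for $s>1$, Theorem 4.1(a) fails on some $C^\beta$ manifolds whenever $\beta<s+d/2$. It also fails for a single Gaussian kernel on every non-analytic manifold, which is why we mix bandwidths.

We turn to sampling error. For a compact set $\mathcal X$, define the Kolmogorov widths
$$
w_N=\inf_{V\subset\mathcal H,\ \dim V\le N}\ \sup_{x\in\mathcal X}\mathrm{dist}(\phi(x),V),\qquad N\ge0 .
$$

**Theorem 4.3 (Sampling error for every kernel).** There is a universal constant $C$ such that, for every continuous kernel, every compact $\mathcal X$ and every $n$,
$$
\max_{1\le N\le n}\frac{Nw_{2N}^2}{16n}\le\sup_\mu\mathbb E\,\mathrm{KMRD}(\mu_n,\mu)^2\le\sup_\mu\mathbb E\,\mathrm{KB}(\mu_n,\mu)^2\le\frac Cn\sum_{N=0}^{n-1}w_N^2 .
$$
The suprema run over all distributions on $\mathcal X$.

The two ends agree up to a factor $O(1+\log n)$ and an additive term $O(w_0^2/n)$.

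**Corollary 4.4 (Rates).** Under the assumptions of Theorem 4.1(a), every distribution $\mu$ on $M$ satisfies
$$
\mathbb E\,\mathrm{KB}(\mu_n,\mu)^2\le C\begin{cases}n^{-1},&s>d/2,\\ n^{-1}\log(2n),&s=d/2,\\ n^{-2s/d},&s<d/2.\end{cases}
$$
If $\mu$ is regular, then $\mathrm{KMRD}(\mu_n,\mu)\ge cn^{-s/d}$ for every sample. For a Gaussian kernel, or a kernel of order $s>D/2$, every distribution on $\mathbb B$ satisfies $\mathbb E\,\mathrm{KB}(\mu_n,\mu)^2\le C_{k,D}/n$.

No MMD combines this rate with a linear response. To state this independently of the scaling of the kernel, let
$$
V_k=\sup_\rho\ n\,\mathbb E\,\mathrm{MMD}_k(\rho_n,\rho)^2,
$$
where $\rho$ ranges over distributions on $\mathbb B$. This quantity does not depend on $n$.

**Theorem 4.5 (Limitation of every MMD).** Let $D\ge d+1$ and $0<\varepsilon\le1/8$, and let $k$ be any continuous kernel, possibly depending on $\varepsilon$. There are a round $d$-sphere $M$ of radius $1/2$, with uniform distribution $\mu$, and a distribution $\nu$ such that $\Delta_M(\nu)=\varepsilon$, $\pi_\#\nu=\mu$ and
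$$
\mathrm{MMD}_k(\mu,\nu)\le C_d\sqrt{V_k}\;\varepsilon^{\min\{2,\,d/2\}} .
$$

For $d\ge4$, the three distances compare as follows on these pairs.

| Distance | Value | Worst-case sampling error on $M$ |
|---|---|---|
| $W_2$ | $\varepsilon$ | $\gtrsim n^{-1/d}$ |
| MMD with $V_k=1$ | $\lesssim\varepsilon^2$ | $\le n^{-1/2}$ |
| KMRD of order $s>d/2$ | $\asymp\varepsilon$ | $\lesssim n^{-1/2}$ |

## 5 Applications of KMRD

**Corollary 5.1 (Empirical KMRD).** Under the assumptions of Theorem 4.1(b), with probability at least $1-\delta$, all distributions $\nu$ simultaneously satisfy
$$
c\,\mathcal D(\nu)-\frac C{\sqrt{n\delta}}\le\mathrm{KMRD}(\mu_n,\nu)\le\mathrm{KB}(\mu_n,\nu)\le C\,\mathcal D(\nu)+\frac C{\sqrt{n\delta}} .
$$
For each fixed $\nu$, the same holds with $\nu_n$ in place of $\nu$ in the two middle terms.

**Generative modeling.** The first statement allows $\nu$ to depend on the data. Any generator whose output distribution has loss $\varepsilon$ against the training sample produces points within root-mean-square distance $O(\varepsilon+n^{-1/2})$ of the true manifold. No bound on its capacity or Lipschitz constant is needed.

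**Comparing two samples.** By the second statement, one singular value decomposition of $K_{XY}$ determines $\mathcal D(\nu)$ up to constant factors and an error $O(n^{-1/2})$. This holds in any ambient dimension, even when $\nu$ is full-dimensional.

## 6 Conclusion

With a Matérn-type kernel, KMRD measures displacement off a smooth manifold as $W_2$ does, and displacement along it as an MMD does. Its sampling error is parametric. This combination requires a smooth manifold and is impossible for an MMD when $d\ge3$.

Our results concern the spectrally constrained KMRD and do not cover its ridge approximation. The constants in Theorem 4.1 are not explicit and may grow quickly with $d$. Our comparisons concern distances and their plug-in estimates, and we do not claim optimality among hypothesis tests.

## A Proof for Lemma 3.2

(a) As in Qiao and Fan (2025), write
$$
A_\nu-A_\mu SS'=(A_\nu-A_\rho S')+(A_\rho-A_\mu S)S'.
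$$
This gives $R(\nu|\mu)\le R(\nu|\rho)+R(\rho|\mu)$, and Minkowski's inequality gives the triangle inequality for KMRD.

Take polar decompositions $A_\mu=\Sigma_\mu^{1/2}V_\mu$, so that $A_\mu V_\mu^*=\Sigma_\mu^{1/2}$. For unitary $U$, the contraction $S=V_\mu^*UV_\nu$ satisfies $A_\nu-A_\mu S=(\Sigma_\nu^{1/2}-\Sigma_\mu^{1/2}U)V_\nu$. Hence each directed residual is at most KB.

(b) Apply (1) with $A=A_\nu$ and $A'g=\int g(x)\phi(\pi x)\,d\nu$.

(c) Let $\Pi$ project onto $\phi(M)^\perp$. Then $\Pi A_\mu=0$, so $\|A_\nu-A_\mu S\|_{HS}^2\ge\|\Pi A_\nu\|_{HS}^2=\int P_M^2\,d\nu$.

(d) For a contraction $S$, we have $\|f\|_{L^2(\nu)}-\|f\|_{L^2(\mu)}\le\|(A_\nu-A_\mu S)^*f\|$. The operator $T:\ell^2\to\mathcal H$ with $Te_i=f_i$ has squared norm at most $\Lambda$. Therefore
$$
\sum_i\big(\|f_i\|_{L^2(\nu)}-\|f_i\|_{L^2(\mu)}\big)_+^2\le\|(A_\nu-A_\mu S)^*T\|_{HS}^2\le\Lambda\|A_\nu-A_\mu S\|_{HS}^2 .
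$$
Minimize over $S$, exchange $\mu$ and $\nu$, and add.

(e) Compress both operators to the span of the first $j$ vectors of a complete eigenbasis of $\Sigma$, and add $\epsilon I$ to both on that span. Neither operation increases the right side. By (1), the left side is recovered as $\epsilon\to0$ and then $j\to\infty$. So we may assume that both operators are positive definite matrices.

Let $T\succ0$ satisfy $\Sigma'=T\Sigma T$. Put $Z=T-I$, $E=\Sigma'-\Sigma$ and $b^2=\operatorname{Tr}(\Sigma Z^2)$. By (1), $B(\Sigma,\Sigma')\le b$. In an eigenbasis of $\Sigma$ with eigenvalues $\lambda_i$, we have $b^2=\sum_{i,j}Z_{ij}^2(\lambda_i+\lambda_j)/2$. By Cauchy–Schwarz,
$$
b^2\le\operatorname{Tr}\big(\Sigma Z^2(T+I)\big)=\operatorname{Tr}(ZE)\le b\,\Big(\sum_{i,j}\frac{2E_{ij}^2}{\lambda_i+\lambda_j}\Big)^{1/2}.
$$
The arithmetic–geometric mean inequality gives $\frac2{\lambda_i+\lambda_j}\le\int_0^\infty\frac{d\lambda}{(\lambda_i+\lambda)(\lambda_j+\lambda)}$, which completes the proof. ∎

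## B Auxiliary Lemmas on Kernels and Manifolds

Here $k$ has order $s>0$, $\beta>\max\{s,1\}+d/2$, and $M\in\mathcal M(d,\beta,L)$. Put $m=s+d/2$ and $r_0=1/(8L)$.

Choose a maximal $r_0$-separated set $\{y_a\}\subset M$. By the volume bound it has at most $C$ points. The charts $\Psi_a=\Psi_{y_a}$ map $\mathbb B_{4r_0}\subset\mathbb R^d$ into $M$, and $|\Psi_a(u)-\Psi_a(u')|\ge|u-u'|$.

Normalizing radial bumps centered at the $y_a$ gives a partition of unity $(\chi_a)$ on $M$, with $\chi_a$ supported in $\Psi_a(\mathbb B_{2r_0})$. The pullback $\tilde\chi_a=\chi_a\circ\Psi_a$, extended by zero, has $C^\beta$ norm at most $C$. Fix a smooth function $\zeta$ that equals one on $\mathbb B_{2r_0}$ and is supported in $\mathbb B_{3r_0}$. For a signed measure $\omega$ on $M$, let $\omega_a=(\Psi_a^{-1})_\#(\chi_a\omega)$.

**Lemma B.1 (Restriction).** For $f\in\mathcal H$, we have $\|\zeta\cdot(f\circ\Psi_a)\|_{H^m}\le C\|f\|$.

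*Proof.* Let $k_r(x,y)=e^{-r^2|x-y|^2/2}$, with space $\mathcal H_r$, and let $\bar r=\max\{r,1\}$. The $j$th derivative of $z\mapsto e^{-r^2|z|^2/2}$ has operator norm at most $C_jr^je^{-r^2|z|^2/4}$ in every dimension. By the chain rule, for $|\alpha|\le\beta$,
$$
\big|\partial_u^\alpha\partial_{u'}^\alpha\big[\zeta(u)\zeta(u')k_r(\Psi_au,\Psi_au')\big]\big|\le C\bar r^{2|\alpha|}e^{-\bar r^2|u-u'|^2/4}.
$$
The differentiated expression is the integral kernel of $T_\alpha T_\alpha^*$, where $T_\alpha f=\partial^\alpha(\zeta\cdot f\circ\Psi_a)$ maps $\mathcal H_r$ to $L^2(\mathbb R^d)$. Schur's test gives $\|T_\alpha\|^2\le C\bar r^{2|\alpha|-d}$. By duality, every finite signed measure $\omega$ on $\mathbb R^d$ satisfies
$$
\|(\Psi_a)_\#(\zeta\omega)\|_{k_r}^2\le C\bar r^{-d}\int(1+|\xi|/\bar r)^{-2\beta}|\hat\omega(\xi)|^2\,d\xi .
$$
Since $\beta>m$, we have $\int\bar r^{-d}(1+|\xi|/\bar r)^{-2\beta}p(r)\,dr\le C\langle\xi\rangle^{-2m}$. Integrating against $p$ gives $\|(\Psi_a)_\#(\zeta\omega)\|_k\le C\|\omega\|_{H^{-m}}$. A second use of duality proves the claim. ∎

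The same proof applies to the identity chart of $\mathbb R^D$, with any cutoff and arbitrarily large $\beta$. It shows that $\mathcal H$ embeds continuously in $H^{s+D/2}_{\rm loc}(\mathbb R^D)$, and that a Gaussian space embeds continuously in every $H^t_{\rm loc}(\mathbb R^D)$.

We use the following theorem of Inci, Kappeler and Topalov (2013), which holds for real $\sigma>q/2+1$.

> **(IKT)** The orientation-preserving $C^1$ diffeomorphisms $\Theta$ of $\mathbb R^q$ with $\Theta-\mathrm{id}\in H^\sigma$ form a topological group in the $H^\sigma$ topology. The map $(h,\Theta)\mapsto h\circ\Theta$, for $h\in H^\sigma$, is continuous into $H^\sigma$.

We also use the classical trace theorem: for $t>0$, restriction maps $H^{t+(q-d)/2}(\mathbb R^q)$ boundedly onto $H^t(\mathbb R^d)$ and has a bounded right inverse.

**Lemma B.2 (Extension and separation).**

(a) For $F\in H^m(\mathbb R^d)$ supported in $\mathbb B_{3r_0}$, there is $f\in\mathcal H$, depending linearly on $F$, with $\|f\|\le C\|F\|_{H^m}$. It equals $F\circ\Psi_a^{-1}$ on $\Psi_a(\mathbb B_{4r_0})$ and vanishes on the rest of $M$.

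(b) $P_M(x)\ge c\,\mathrm{dist}(x,M)$ for every $x\in\mathbb B$.

*Proof.* Fix $x\in\mathbb B$. Let $G$ be a $q\times D$ matrix with independent standard Gaussian entries, where $q>d$ is a constant to be chosen.

*Step 1: a good projection.* The set of normalized secants of $M$ has $\epsilon$-covering number at most $C\epsilon^{-4d}$. Indeed, the direction of a secant of length at least $\epsilon$ is within $C\epsilon$ of a direction determined by an $\epsilon^2/4$-net of $M$. A shorter secant, from $y$ to $\Psi_y(u)$, has direction within $C\epsilon$ of the secant from $y$ to $\Psi_y(\epsilon u/|u|)$. By Dudley's bound, this set has Gaussian complexity $\mathbb E\sup_v|\langle g,v\rangle|\le C$.

Next, $x-y=(x-\pi x)+(\pi x-y)$ for $y\in M$, and the two summands have lengths at most $|x-y|$ and $2|x-y|$. So the normalized secants of $M\cup\{x\}$ also have Gaussian complexity at most $C$.

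The matrix deviation inequality (Vershynin, 2018, Theorem 9.1.1) bounds $\mathbb E\sup_v\big||Gv|-\sqrt q\big|$ by a universal multiple of this complexity. Also, $\mathbb E\|G\Psi_a\|^2_{H^\beta(\mathbb B_{4r_0})}\le Cq$. By Markov's inequality, we can fix $q$ independently of $D$ and $x$ so that, with probability at least $1/2$,
$$
\tfrac12\sqrt q\,|z-z'|\le|G(z-z')|\le2\sqrt q\,|z-z'|\ \text{ on }M\cup\{x\},\qquad\max_a\|G\Psi_a\|_{H^\beta(\mathbb B_{4r_0})}\le C. \tag{2}
$$
Call such a matrix $G$ good.

*Step 2: reduction to $\mathbb R^q$.* Put $\sigma=s+q/2$. Let $P$ be the rotation-invariant law on $\mathbb R^q$ whose radius has density $p$. Then
$$
k(z,z')=\mathbb E\int e^{i\langle\xi,G(z-z')\rangle}P(d\xi),
$$
and $P$ has density at least $c\langle\xi\rangle^{-2\sigma}$ on $\{|\xi|\ge1\}$.

Signed measures $\vartheta$ supported in a ball of fixed radius satisfy
$$
\|\vartheta\|_{H^{-\sigma}}^2\le C\int_{|\xi|\ge1}\langle\xi\rangle^{-2\sigma}|\hat\vartheta|^2\,d\xi.
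$$
To see this, translate the ball to the origin and suppose that a sequence has norm one while the integrals tend to zero. Its Fourier transforms are entire and locally uniformly bounded. A subsequence converges locally uniformly to an entire function that vanishes for real $|\xi|>1$, and hence everywhere. The norms then tend to zero, a contradiction.

Consequently, every finitely supported $\omega$ on $M\cup\{x\}$ satisfies
$$
\|\omega\|_k\ge c\inf_{G\text{ good}}\|G_\#\omega\|_{H^{-\sigma}(\mathbb R^q)}. \tag{3}
$$

*Step 3: flattening.* Fix a good $G$, a chart $a$ and $|u_0|\le3r_0$. We construct a constant $\rho>0$ and a bi-Lipschitz bijection $\Theta$ of $\mathbb R^q=\mathbb R^d\times\mathbb R^{q-d}$, with constants at most $C$, such that:

1. $\Theta(u,0)=G\Psi_a(u_0+u)$ for $|u|\le\rho$;
2. these are the only points of $GM$ in $\Theta(\mathbb B_\rho)$;
3. $\|h\circ\Theta^{-1}\|_{H^\sigma}\le C\|h\|_{H^\sigma}$ for all $h$.

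Write $\Gamma(u)=G\Psi_a(u_0+u)$. By (2), there is an affine bijection $J$, with bi-Lipschitz constants at most $C$, such that $\gamma(u)=J^{-1}\Gamma(u)-(u,0)$ and its derivative vanish at $0$.

Cut $\gamma$ off, leaving it unchanged on $\mathbb B_{r_0/2}$. Extend the result to $\tilde\gamma\in H^{\sigma_2}(\mathbb R^q;\mathbb R^q)$, where $\sigma_2=\beta+(q-d)/2$. By symmetrizing, make $\tilde\gamma$ even in the last $q-d$ variables. Since $\sigma_2>q/2+1$, it is bounded in $C^{1,\alpha}$ for some $\alpha>0$, and $\tilde\gamma(0)=0$, $D\tilde\gamma(0)=0$.

Multiply $\tilde\gamma$ by a cutoff at a small constant scale $\rho_1$. This gives $\theta$ with $\theta=\tilde\gamma$ on $\mathbb B_{\rho_1}$ and $\|D\theta\|_\infty\le C\rho_1^\alpha\le1/2$. Put $\Theta=J\circ(\mathrm{id}+\theta)$.

Property 1 holds for $|u|\le\rho_1$. If $y\in M$ and $Gy\in\Theta(\mathbb B_\rho)$, then (2) gives $|y-\Psi_a(u_0)|\le C\rho$. For small $\rho$, this means $y=\Psi_a(u_0+u)$ with $|u|\le C\rho\le\rho_1$. Thus $Gy=\Theta(u,0)$, and property 2 follows from injectivity.

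For property 3, choose $\sigma_1$ with $\max\{s,1\}+q/2<\sigma_1<\sigma_2$. The maps $\theta$ with the above bounds on support, derivative and $H^{\sigma_2}$ norm form a compact subset of $H^{\sigma_1}$. By (IKT) and the uniform boundedness principle, composition with $(\mathrm{id}+\theta)^{-1}$ is uniformly bounded on $H^{\sigma_1}$. It is uniformly bounded on $L^2$ by a change of variables, and hence on $H^\sigma$ by interpolation.

*Step 4: proof of (a).* A partition of unity splits $F$ into at most $C$ pieces, each supported in a ball $\mathbb B(u_0,\rho/2)$. Translate a piece to the origin, extend it to an $H^\sigma$ function supported in $\mathbb B_\rho\subset\mathbb R^q$, and compose with $\Theta^{-1}$. The sum $f_G$ of these functions has norm at most $C\|F\|_{H^m}$, and $f_G\circ G$ takes the prescribed values on $M$.

By (3), integration of the prescribed values against a finitely supported $\omega$ on $M$ is bounded by $C\|F\|_{H^m}\|\omega\|_k$. The Riesz representer of this functional in the closed span of $\phi(M)$ is the required $f$.

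*Step 5: proof of (b).* Assume $x\notin M$, and let $t=\mathrm{dist}(Gx,GM)\ge c\,\mathrm{dist}(x,M)$.

Suppose first that $t$ is below a small constant. Flatten at a nearest point of $GM$, so that $\Theta^{-1}(Gx)=(u,w)\in\mathbb B_{\rho/2}$. Then $t\le|\Theta(u,w)-\Theta(u,0)|\le C|w|$. Let $h(u',w')$ be $\langle w',w\rangle/|w|$ times a cutoff supported in $\mathbb B_\rho$ and equal to one on $\mathbb B_{\rho/2}$. Put $f_G=h\circ\Theta^{-1}$. For larger $t$, let $f_G$ be a bump of small constant radius centered at $Gx$.

In both cases $\|f_G\|_{H^\sigma}\le C$, $f_G=0$ on $GM$, and $f_G(Gx)\ge c\,\mathrm{dist}(x,M)$. By (3), $\|\delta_x-\omega\|_k\ge c\,\mathrm{dist}(x,M)$ for every finitely supported $\omega$ on $M$. The infimum of the left side is $P_M(x)$. ∎

**Lemma B.3 (MMD on a manifold).** For finite signed measures on $M$, we have $\|\omega\|_k^2\asymp\sum_a\|\omega_a\|^2_{H^{-m}}$.

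*Proof.* The upper bound on $\|\omega\|_k$ follows from $\int f\,d\omega=\sum_a\int\zeta\,(f\circ\Psi_a)\,d\omega_a$ and Lemma B.1. For the lower bound, take $F\in H^m$. Since $m<\beta$, we have $\|\tilde\chi_aF\|_{H^m}\le C\|F\|_{H^m}$. The extension $f$ of $\tilde\chi_aF$ from Lemma B.2(a) satisfies $\int f\,d\omega=\int F\,d\omega_a$. ∎

## C Proof for Theorem 4.1

Part (a) follows from Lemmas 3.2(c) and B.2(b).

For part (b), first suppose that $\nu$ is supported in $M$, and put $\omega=\nu-\mu$. Lemma B.3, applied to $k'$, gives
$$
\mathrm{MMD}_{k'}(\mu,\nu)^2\asymp\sum_a\|\omega_a\|_{H^{-s}}^2 . \tag{4}
$$

**Step 1: the upper bound on $M$.** The integrand in Lemma 3.2(e) is the squared Hilbert–Schmidt norm of the bilinear form $(f,f')\mapsto\int ff'\,d\omega$, when $\mathcal H$ carries the squared norm $\|f\|^2_{L^2(\mu)}+\lambda\|f\|^2$. This form equals $\sum_a\int F_aF_a'\,d\omega_a$, where $F_a=\zeta\cdot f\circ\Psi_a$. Regularity of $\mu$ and Lemma B.1 give
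$$
\int(1+\lambda\langle\xi\rangle^{2m})|\hat F_a|^2\,d\xi\le C\big(\|f\|^2_{L^2(\mu)}+\lambda\|f\|^2\big).
$$
Composing a bilinear form with a bounded map in each argument multiplies its Hilbert–Schmidt norm by at most the squared norm of that map. Therefore
$$
\mathrm{KB}(\mu,\nu)^2\le C\sum_a\int_0^\infty\!\!\iint\frac{|\hat\omega_a(\xi+\xi')|^2}{(1+\lambda\langle\xi\rangle^{2m})(1+\lambda\langle\xi'\rangle^{2m})}\,d\xi\,d\xi'\,d\lambda .
$$
By symmetry, restrict to $|\xi|\le|\xi'|$. Apply $1+t\ge t^{d/(4m)}$ to the first factor of the denominator. The integral in $\lambda$ then contributes at most $C\langle\xi\rangle^{-d/2}\langle\xi'\rangle^{-2m+d/2}$.

With $v=\xi+\xi'$, we have $\langle\xi'\rangle\ge c(\langle\xi\rangle+\langle v\rangle)$, and
$$
\int\langle\xi\rangle^{-d/2}(\langle\xi\rangle+\langle v\rangle)^{-2m+d/2}\,d\xi\le C\langle v\rangle^{d-2m}=C\langle v\rangle^{-2s}.
$$
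Hence $\mathrm{KB}(\mu,\nu)^2\le C\sum_a\|\omega_a\|^2_{H^{-s}}$.

**Step 2: a multiscale lower bound.** Fix a chart, and identify the restrictions of $\mu$ and $\nu$ to it with their pullbacks. A dyadic cube $Q$ has side $\ell_Q\le1$ and corner $u_Q$. Call $(b_Q)$ a family of atoms if $b_Q$ is supported in $\mathbb B(u_Q,C\ell_Q)\cap\mathbb B_{3r_0}$ and $\|\partial^\alpha b_Q\|_\infty\le C\ell_Q^{-|\alpha|}$ for $|\alpha|\le\beta$.

By bounded overlap, $F_j=\sum_{\ell_Q=2^{-j}}c_Q\ell_Q^sb_Q$ satisfies
$$
\int(1+2^{-j}|\xi|)^{2\beta}|\hat F_j|^2\,d\xi\le C2^{-2jm}\sum_{\ell_Q=2^{-j}}c_Q^2 .
$$
Since $\sum_{j\ge0}2^{-2jm}(1+2^{-j}|\xi|)^{-2\beta}\le C\langle\xi\rangle^{-2m}$, Cauchy–Schwarz gives $\|\sum_jF_j\|_{H^m}^2\le C\sum_Qc_Q^2$.

Extend the functions $\ell_Q^sb_Q$ by Lemma B.2(a) and apply Lemma 3.2(d). With $e(b)=\big|\|b\|_{L^2(\nu)}-\|b\|_{L^2(\mu)}\big|$, we obtain
$$
\sum_Q\ell_Q^{2s}\,e(b_Q)^2\le C\,\mathrm{KMRD}(\mu,\nu)^2. \tag{5}
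$$
For measures on $M$, this step uses only the assumptions of part (a).

**Step 3: the lower bound on $M$.** Take compactly supported $C^\beta$ orthonormal wavelets, rescaled as $\psi_Q(u)=\psi((u-u_Q)/\ell_Q)$. We suppress the finitely many wavelet types, which include the scaling function at the coarsest level.

Choose $R_0\ge4\sqrt d$ with every $\psi$ supported in $\mathbb B_{R_0}$. Let $0\le\eta\le1$ be smooth, equal to one on $\mathbb B_{R_0}$, and supported in $\mathbb B_{3R_0/2}$. Define $\eta_Q$ by the same rescaling. Then $\eta_Q=1$ on the support of $\psi_Q$, and on the support of $\eta_{Q'}$ for every dyadic $Q'\subsetneq Q$.

Let $\mathcal Q$ consist of the cubes of a small constant side that meet $\mathbb B_{5r_0/2}$, together with all their descendants. All $\eta_Q$ with $Q\in\mathcal Q$ are supported in $\mathbb B_{3r_0}$, and $\mathcal Q$ indexes every wavelet at these levels that meets the support of $\omega_a$. The wavelet characterization of $H^{-s}$ (Meyer, 1992) gives
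$$
\|\omega_a\|_{H^{-s}}^2\le C\sum_{Q\in\mathcal Q}\ell_Q^{2s-d}\langle\omega_a,\psi_Q\rangle^2. \tag{6}
$$
Regularity gives $\int\eta_Q^2\,d\mu\le C_1\ell_Q^d$. Put $h_Q=\int\eta_Q^2\,d\nu$. Call $Q$ *heavy* if $h_Q>4C_1\ell_Q^d$, and *light* otherwise.

The functions $b_Q^\pm=\eta_Q\pm\tilde\chi_a\psi_Q$ are atoms. They satisfy $|b_Q^\pm|\le C\eta_Q$ and $(b_Q^+)^2-(b_Q^-)^2=4\tilde\chi_a\psi_Q$. For a light cube, it follows that
$$
|\langle\omega_a,\psi_Q\rangle|\le C\ell_Q^{d/2}\big(e(b_Q^+)+e(b_Q^-)\big).
$$
By (5), light cubes contribute at most $C\,\mathrm{KMRD}(\mu,\nu)^2$ to (6).

For a heavy cube, $|\langle\omega_a,\psi_Q\rangle|\le Ch_Q$ and $h_Q\le4e(\eta_Q)^2$. Each heavy cube lies in a maximal heavy cube $Q_*$. Either $Q_*$ is at the coarsest level or its parent is light, so $h_{Q_*}\le C\ell_{Q_*}^d$. At each level, bounded overlap gives $\sum_{Q\subset Q_*}h_Q\le Ch_{Q_*}$. Since $s>d/2$, summing over levels yields
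$$
\sum_{Q\subset Q_*}\ell_Q^{2s-d}h_Q^2\le C\ell_{Q_*}^{2s-d}h_{Q_*}^2\le C\ell_{Q_*}^{2s}\,e(\eta_{Q_*})^2 .
$$
Sum over $Q_*$ and use (5) again. We obtain $\|\omega_a\|_{H^{-s}}\le C\,\mathrm{KMRD}(\mu,\nu)$. Together with (4) and Step 1, this proves (b) for $\nu$ on $M$.

**Step 4: arbitrary $\nu$.** Since $s>1$,
$$
\|\phi(x)-\phi(y)\|^2\le|x-y|^2\int r^2p(r)\,dr\le C|x-y|^2 .
$$
Put $\nu'=\pi_\#\nu$. Lemma 3.2(b) gives $\mathrm{KB}(\nu,\nu')\le C\Delta_M(\nu)$. The upper bound now follows from the triangle inequality. For the lower bound,
$$
c\,\mathrm{MMD}_{k'}(\mu,\nu')\le\mathrm{KMRD}(\mu,\nu')\le\mathrm{KMRD}(\mu,\nu)+C\Delta_M(\nu),
$$
and part (a) bounds $\Delta_M(\nu)$ by $C\,\mathrm{KMRD}(\mu,\nu)$. ∎

## D Proof for Theorem 4.2

Fix $x\in\mathbb B\setminus M$ and let $\nu_t=(1-t)\mu+t\delta_x$. Identify $L^2(\nu_t)$ isometrically with $L^2(\mu)\oplus\mathbb R$, so that
$$
A_{\nu_t}(h,b)=\sqrt{1-t}\,A_\mu h+\sqrt t\,b\,\phi(x).
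$$
For $g\in L^2(\mu)$ and small $t$, define $S(h,b)=(I-t\,g\otimes g)^{1/2}h+\sqrt t\,b\,g$. Then $SS^*=I$, so (1) gives
$$
c_0^2\,t\,\mathrm{dist}(x,M)^2\le\|A_{\nu_t}-A_\mu S\|_{HS}^2=t\|\phi(x)-A_\mu g\|^2+O(t^2).
$$
The range of $A_\mu$ is dense in the closed span of $\phi(M)$, because $\mu$ has support $M$. Letting $t\to0$ and minimizing over $g$ gives $P_M(x)\ge c_0\,\mathrm{dist}(x,M)$.

For both kinds of kernel, $\phi$ is differentiable. Let $\Pi$ project onto $\phi(M)^\perp$, the space of functions in $\mathcal H$ that vanish on $M$. Take $x=y+\tau v$, where $y\in M$ and $v$ is a unit normal at $y$, and let $\tau\to0$. We obtain $\|\Pi\partial_v\phi(y)\|\ge c_0$. So no nonzero normal vector is orthogonal to all gradients $\nabla f(y)$ with $f\in\phi(M)^\perp$. These gradients therefore span the normal space.

Use tangent and normal coordinates $(u,w)$ centered at $y$. Choose $f=(f_1,\dots,f_{D-d})$, with components in $\phi(M)^\perp$, so that $\Xi(u,w)=(u,f(u,w))$ has derivative $I$ at the origin. Near $y$, the manifold is the graph $u\mapsto\Xi^{-1}(u,0)$.

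For a Gaussian kernel, $f$ is real analytic, and so is this graph. For a kernel of order $s>1$, we have $f\in H^{s+D/2}_{\rm loc}$ by the remark after Lemma B.1. Cut off $\Xi-\mathrm{id}$ near the origin so that its derivative has norm at most $1/2$. By (IKT), $\Xi^{-1}$ is locally in $H^{s+D/2}$. By the trace theorem, $u\mapsto\Xi^{-1}(u,0)$ is locally in $H^{s+d/2}$. ∎

## E Proof for Theorem 4.3

The middle inequality is Lemma 3.2(a). All constants in this section are universal.

**Step 1: reduction to finite dimension.** Project the features onto a subspace of dimension at most $n$ that approximates $\phi(\mathcal X)$ within $w_n+\epsilon$. By (1), this moves each of $\Sigma_\mu$ and $\Sigma_{\mu_n}$ by at most $w_n+\epsilon$ in the metric $B$. Also $w_n^2\le n^{-1}\sum_{N<n}w_N^2$. The projected set has widths at most $w_N$, and its widths vanish for $N\ge n$.

It therefore suffices to consider a random vector $z$ in a bounded finite-dimensional set with widths $w_N$. For $\Sigma=\mathbb E\,z\otimes z$ and its empirical version $\Sigma_n$, we show that
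$$
n\,\mathbb E\,B(\Sigma,\Sigma_n)^2\le C\sum_{N\ge0}w_N^2 .
$$

**Step 2: leverage scores.** For $\tau,t>0$, define
$$
v_\tau(z)=\langle z,(I+\tau\Sigma)^{-1}z\rangle,\qquad \kappa(t)=t\int_0^\infty\mathbb P(v_\tau(z)>t)\,d\tau .
$$
Almost surely $z$ lies in the range of $\Sigma$, so $v_\tau(z)=O(1/\tau)$ uniformly and $\kappa(t)<\infty$. Lemma 3.2(e), independence and the substitution $\tau=1/\lambda$ give
$$
n\,\mathbb E\,B(\Sigma,\Sigma_n)^2\le\int_0^\infty\mathbb E\langle z,(\Sigma+\lambda)^{-1}z\rangle^2\,d\lambda=\int_0^\infty\mathbb E\,v_\tau(z)^2\,d\tau=2\int_0^\infty\kappa(t)\,dt. \tag{7}
$$

**Step 3: a determinant bound.** Fix $t$ with $\kappa=\kappa(t)>0$, and put
$$
\Gamma_\tau=\int_0^\tau\mathbb E\big[z\otimes z\;\mathbf 1\{v_{\tau'}(z)>t\}\big]\,d\tau'\preceq\tau\Sigma .
$$
For almost every $\tau$,
$$
\frac d{d\tau}\log\det(I+\Gamma_\tau)=\mathbb E\big[\langle z,(I+\Gamma_\tau)^{-1}z\rangle\,\mathbf 1\{v_\tau(z)>t\}\big]\ge t\,\mathbb P(v_\tau(z)>t).
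$$
Hence $\kappa\le\log\det(I+\Gamma_\infty)$.

The matrix $(t/\kappa)\Gamma_\infty$ is the second-moment matrix of a probability measure on the same set. Its eigenvalues beyond the $N$th therefore sum to at most $w_N^2$. Group the eigenvalues into blocks $2^j\le i<2^{j+1}$ and put $b_j=w_{2^j-1}^2$. By concavity,
$$
\kappa\le\sum_{j\ge0}2^j\log\Big(1+\frac{\kappa\,b_j}{2^jt}\Big). \tag{8}
$$

**Step 4: summation.** For $J\in\mathbb Z$, let $t_J=\sum_{j\ge0}\min\{1,2^{3(j-J)/2}\}\,b_j$. Suppose $\kappa(t)\ge2^J$. In (8), use $\log(1+x)\le x$ for $j>J$ and $\log(1+x)\le3x^{1/3}$ for $j\le J$. Dividing by $\kappa$ gives
$$
1\le\sum_{j>J}\frac{b_j}t+3\sum_{j\le J}2^{2(j-J)/3}\Big(\frac{b_j}t\Big)^{1/3}\le\frac{t_J}t+3\sum_{j\le J}2^{(j-J)/6}\Big(\frac{t_J}t\Big)^{1/3}.
$$
Thus $t\le Ct_J$, and
$$
\int_0^\infty\kappa(t)\,dt\le C\sum_{J\in\mathbb Z}2^Jt_J\le C\sum_{j\ge0}2^jb_j\le C\sum_{N\ge0}w_N^2 .
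$$
With (7), this proves the upper bound.

**Step 5: the lower bound.** Fix $1\le N\le n$, and let $\mathcal P=\{P:0\preceq P\preceq I,\ \operatorname{Tr}P\le N\}$. Ky Fan's principle and Sion's minimax theorem give
$$
\max_\rho\sum_{i>N}\lambda_i(\Sigma_\rho)=\max_\rho\inf_{P\in\mathcal P}\operatorname{Tr}\big((I-P)\Sigma_\rho\big)=\inf_{P\in\mathcal P}\max_{x\in\mathcal X}\langle\phi(x),(I-P)\phi(x)\rangle\ge\tfrac12w_{2N}^2 .
$$
The last inequality holds because at most $2N$ eigenvalues of $P$ exceed $1/2$.

Take a maximizer $\rho$ and a point $x_0\in\mathcal X$, and let $\mu=(1-\frac N{2n})\delta_{x_0}+\frac N{2n}\rho$. By Markov's inequality, with probability at least $1/2$ fewer than $N$ draws come from $\rho$. On this event $A_{\mu_n}$ has rank at most $N$. The Eckart–Young theorem then gives
$$
R(\mu|\mu_n)^2\ge\sum_{i>N}\lambda_i(\Sigma_\mu)\ge\frac{Nw_{2N}^2}{4n}.
$$
Hence $\mathbb E\,\mathrm{KMRD}(\mu_n,\mu)^2\ge Nw_{2N}^2/(16n)$. ∎

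## F Proof for Corollaries 4.4 and 5.1

**Corollary 4.4.** Consider the functionals on $\mathcal H$ that give the wavelet coefficients of the functions $\zeta\cdot f\circ\Psi_a$ at sides at least $2^{-j}$. Their representers span a space $V$ of dimension at most $C2^{jd}$.

Let $f\perp V$ and $\|f\|\le1$. By Lemma B.1, the part of $\zeta\cdot f\circ\Psi_a$ at side $\ell$ has supremum norm at most $C\ell^{m-d/2}=C\ell^s$. Summing over $\ell<2^{-j}$ gives $\sup_M|f|\le C2^{-js}$. Since
$$
\mathrm{dist}(\phi(x),V)=\sup\{f(x):f\perp V,\ \|f\|\le1\},
$$
we get $w_N\le C(1+N)^{-s/d}$. Theorem 4.3 gives the three rates. The statement about $\mathbb B$ follows in the same way from the remark after Lemma B.1.

For the lower bound, use (5) with the atoms $\eta_Q$ at a single side $\ell$, chosen as a sufficiently small constant multiple of $n^{-1/d}$. At least $c\ell^{-d}$ of these atoms vanish on the sample. Each of them has $e(\eta_Q)^2\ge c\ell^d$ by regularity. Hence $\mathrm{KMRD}(\mu_n,\mu)^2\ge c\ell^{2s}$. ∎

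**Corollary 5.1.** Corollary 4.4 and Markov's inequality give $\mathrm{KB}(\mu_n,\mu)\le C/\sqrt{n\delta}$ with probability at least $1-\delta/2$. The first statement follows from Theorem 4.1 and the triangle inequalities.

For the second, note that $\mathbb E\,\mathrm{MMD}_{k'}(\pi_\#\nu_n,\pi_\#\nu)^2\le1/n$. Since $\mathrm{dist}(x,M)\le2$, we also have
$$
\mathbb E\big(\Delta_M(\nu_n)-\Delta_M(\nu)\big)^2\le\frac{\operatorname{Var}(\Delta_M(\nu_n)^2)}{\Delta_M(\nu)^2}\le\frac4n
$$
when $\Delta_M(\nu)>0$, and the left side is zero otherwise. Thus $|\mathcal D(\nu_n)-\mathcal D(\nu)|\le C/\sqrt{n\delta}$ with probability at least $1-\delta/2$. Apply the first statement to $\nu_n$. ∎

## G Proof for Theorem 4.5

Work in $\mathbb R^{d+1}\subset\mathbb R^D$. For $|z|\le1/4$, let $\mu^z$ be uniform on the sphere of radius $1/2$ centered at $z$. Let $\nu^z$ be the equal mixture of the uniform distributions on the concentric spheres of radii $1/2\pm\varepsilon$. Each pair has $\Delta_M(\nu^z)=\varepsilon$ and $\pi_\#\nu^z=\mu^z$.

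Put $\omega=\nu^0-\mu^0$. The Fourier transform $j(|\xi|)$ of the uniform distribution on the unit $d$-sphere satisfies the standard Bessel bound $|j(t)|+|j''(t)|\le C_d(1+t)^{-d/2}$. The function $\hat\omega(\xi)$ is half a second difference of $j$ at $|\xi|/2$, with step $\varepsilon|\xi|$. Hence
$$
|\hat\omega(\xi)|\le C_d\min\{1,\varepsilon^2|\xi|^2\}\langle\xi\rangle^{-d/2}\le C_d\,\varepsilon^{\min\{2,d/2\}}.
$$

Let $\Phi(x)=(\phi(x)-\phi(0))\mathbf 1\{|x|\le1\}$ on $\mathbb R^{d+1}$. Taking $\rho=(\delta_x+\delta_0)/2$ in the definition of $V_k$ shows that $\|\Phi(x)\|^2\le4V_k$. Since $\omega$ is symmetric and has total mass zero,
$$
\mathrm{MMD}_k(\mu^z,\nu^z)=\|(\Phi*\omega)(z)\|.
$$
Plancherel's theorem for Hilbert-valued functions gives
$$
\int_{|z|\le1/4}\mathrm{MMD}_k(\mu^z,\nu^z)^2\,dz\le\|\hat\omega\|_\infty^2\int\|\Phi(x)\|^2\,dx\le C_dV_k\,\varepsilon^{\min\{4,d\}} .
$$
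Some center $z$ therefore satisfies the claimed bound. ∎
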